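# Mapping Periodic Sets Back to Calendar Expressions: A Universal Expression and the Complexity of the Shortest One

Claude

*Autonomous unpublished manuscript*

## Abstract

A time granularity can be written as an expression of Calendar Algebra, which is meant for users, or as a periodic set, on which reasoning algorithms operate. Bettini, Mascetti and Wang gave a conversion from the first form to the second. They left open how to convert back to a compact expression: the known method uses a number of operations linear in the number of granules in a period.

We determine how compact the result can be, for unbounded periodic granularities taken up to their labels, in the algebra as those authors define it. One fixed expression defines every such granularity as its integer parameters vary. The parameters can be computed in polynomial time, and their total length is worst-case optimal up to a constant factor. More generally, suppose that a period of length $P$ contains at most $R$ intervals, and that parameters are limited to $b\ge c\log 2P$ bits for a suitable constant $c$. Then $\Theta(1+R\log(2P/R)/b)$ operations are necessary and sufficient in the worst case. For an individual granularity, the length of the shortest expression is polynomially related to its space-bounded Kolmogorov complexity. A shortest expression can be found in polynomial space. Approximating its length within a factor $P^{1-\varepsilon}$ is PSPACE-hard under randomized Turing reductions, even if the period is written out bit by bit.

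One step of the construction applies the altering-tick operation to a union. In a layered fragment that excludes this step, $\Omega(P^{1/4})$ operations may be needed whatever the size of the parameters. A fixed expression still suffices there if the bottom granularity may be refined.

## 1. Introduction

The Gregorian rule for leap years fits in one sentence. Yet the months that it governs repeat only after 146,097 days, and a table of one cycle has 4,800 entries. Banking days, academic terms and shift rotas are similar. People state such *time granularities* as rules, whereas the programs that reason about them work on tables.

Bettini, Mascetti and Wang (2007) connected the two views in one direction. They turn an expression of *Calendar Algebra* (Ning, Wang, & Jajodia, 2002) into a periodic set of minimal period, ready for services such as temporal constraint solving (Bettini, Wang, & Jajodia, 2002). The answers of these services are again periodic sets, and showing them to a user requires the opposite conversion. Their paper poses this as an open problem. One would like a conversion whose output a) has few operations, b) contains only small numbers, and c) is short whenever the input admits a short expression.

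Requirement a) is the measure used in that paper. The conversion of Bettini, Jajodia and Wang (2000) spends a number of operations linear in the number of granules in a period, and we know of no better general bound. We show that a constant suffices, and that the same arrangement of operations works for every periodic granularity.

Requirement b) competes with a), since the information in the table has to be stored somewhere. We determine the trade-off up to a constant factor, for every parameter size from a constant times $\log P$ bits upwards, where $P$ is the period length.

Requirement c) asks for the rule behind the table. We show that a granularity has a short expression exactly when, up to polynomial factors, a short program recognizes it using little memory. It follows that c) cannot be met in polynomial time unless $\mathrm{PSPACE}=\mathrm{BPP}$, even if we accept an expression $P^{1-\varepsilon}$ times longer than the best.

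These results settle the compactness side of the problem. Readability is an informal notion, and our expressions are not intended to be read: the constants are large and we have not optimized them.

The technical contribution is a compiler from formulas of bounded linear arithmetic with counting into Calendar Algebra, in which the number of operations does not depend on the coefficients. We combine it with an encoding of a whole period as one fraction. The idea of storing data in a continued fraction and retrieving it with a formula of fixed size is due to Nguyen and Pak (2017a).

Sections 2 and 3 define granularities and the algebra. Section 4 presents the conversion and its optimality. Section 5 studies shortest expressions and the layered fragment. Section 6 gives two applications, Section 7 discusses related work, and Section 8 concludes. The proofs are in Appendix A.

## 2. Formal Notions of Time Granularities

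The time domain is $\mathbb Z$. Intervals are intervals of integers, and logarithms are in base 2.

### 2.1 Granularities and Their Relationships

**Definition 1.** A *granularity* $G$ consists of a label set $\mathcal L_G\subseteq\mathbb Z$, possibly empty, and a nonempty finite *granule* $G(i)\subset\mathbb Z$ for each label $i$, such that $\max G(i)<\min G(j)$ whenever $i<j$.

We use the following terms.

- $G$ is *full-integer labeled* if $\mathcal L_G=\mathbb Z$. The *bottom* granularity is $\bot(i)=\{i\}$.
- $G$ is a *label-aligned subgranularity* of $H$ if $\mathcal L_G\subseteq\mathcal L_H$ and $G(i)=H(i)$ for all $i\in\mathcal L_G$.
- $G$ *partitions* $H$ if both cover the same instants and each granule of $H$ is a union of granules of $G$.
- A *tiling* is a full-integer labeled granularity $T$ that covers $\mathbb Z$. It is determined by its *start function* $i\mapsto\min T(i)$. We write $U_K$ for the tiling with start function $Ki$, so $U_1=\bot$.

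### 2.2 The Periodical Representation

**Definition 2.** A nonempty granularity $G$ is *periodic*, with *period length* $P\ge1$ and *label distance* $N\ge1$, if $\mathcal L_G+N=\mathcal L_G$ and $G(i+N)=G(i)+P$ for every label $i$.

Let $X_G$ be the set of instants covered by $G$, and $A_G$ the set of first instants of its granules. These two sets determine the granules.

A *run* is a maximal interval inside a granule. The *periodical representation* of $G$ gives $P$ and the runs that start in $[0,P)$, with endpoints in binary, and marks the runs that begin a granule. We denote their number by $R$. If the granules have no internal gaps, $R$ is the number of granules in a period. Since a period can be doubled, we assume $P\ge2$ in representations. We put
$$h=h(P,R)=R\log(2P/R).$$
For $1\le R\le P$ we have $\log 2P\le h\le 2P$.

## 3. Calendar Algebra

We follow the definitions of Bettini et al. (2007). As there, the precondition of an operation is a condition on the granularities that its operands denote.

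### 3.1 The Grouping-Oriented Operations

The operands of the first three operations must be full-integer labeled.

- Granule $i$ of $\mathrm{Group}_m(G)$, for $m\ge1$, is the union of $G((i-1)m+1),\dots,G(im)$.
- Granule $i$ of $\mathrm{Shift}_m(G)$ is $G(i-m)$.
- The altering-tick operation $\mathrm{Alter}^m_{l,k}(G_2,G_1)$ requires that $1\le l\le m$ and that $G_2$ partitions $G_1$. Let $G_1(i)$ consist of the granules of $G_2$ with labels in $[\beta(i),\beta(i+1))$. The result is obtained by replacing $\beta$ with
$$\beta'(i)=\beta(i)+k\left(\left\lfloor\frac{i-l-1}{m}\right\rfloor+1\right).$$
We require $k+\min_i(\beta(i+1)-\beta(i))\ge2$, which is the strictest reading of the restriction on $k$ in that paper. Our results also hold if one only requires $\beta'$ to be strictly increasing.
- Granule $i$ of $\mathrm{Combine}(G_1,G_2)$ is the union of the granules of $G_2$ contained in $G_1(i)$. The label $i$ is dropped if there are none.
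- The anchored grouping $\mathrm{Anchor}(G_1,G_2)$ requires $G_2$ to be a label-aligned subgranularity of a full-integer labeled $G_1$. For consecutive labels $i<i'$ of $G_2$, its granule $i$ is the union of $G_1(i),\dots,G_1(i'-1)$.

### 3.2 The Granule-Oriented Operations

The three selecting operations return label-aligned subgranularities of $G_1$.

- Select-up, written $\mathrm{Up}(G_1,G_2)$, keeps the granules of $G_1$ that contain a granule of $G_2$.
- Select-down, written $\mathrm{Down}_k^l(G_1,G_2)$, lists for each granule of $G_2$ the granules of $G_1$ contained in it. It keeps $l$ consecutive entries starting from the $k$-th, as far as they exist. A negative $k$ counts from the end.
- Select-by-intersect does the same with the granules of $G_1$ that intersect a granule of $G_2$.

The set operations $G_1\cup G_2$, $G_1\cap G_2$ and $G_1\setminus G_2$ act on label sets. They require that both operands be label-aligned subgranularities of some granularity.

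### 3.3 Expressions, Calendars and Templates

An *expression* is a term built from $\bot$ with these operations. A *calendar* is a list of named expressions, each of which may use earlier names. It is *valid* if all preconditions hold. A valid expression or calendar *defines* $G$ if its final result has the same granules as $G$, labels being ignored.

Bettini et al. (2007) also allow relabeling and restriction to a range of labels as final steps. We do not use them. One relabeling restores the labels of a full-integer labeled target, and one restriction adds bounds.

The *length* of a calendar is its number of bits in a fixed standard encoding, with parameters in binary. We write $\ell(G)$ for the least length of an expression defining $G$, and $\ell^*(G)\le\ell(G)$ for the least length of a calendar defining it. A *template* is an expression with its parameters left blank. Filling them in gives an *instance*.

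## 4. From Periodical Sets to Calendar Algebra

### 4.1 The Conversion Process

**Definition 3.** An expression *represents* a set $\Sigma\subseteq\mathbb Z$ *at scale* $K$ if it is valid and denotes the label-aligned subgranularity of $U_K$ with label set $\Sigma$.

If $E_A$ and $E_X$ represent $A_G$ and $X_G$ at scale 1, then
$$\mathrm{Combine}(\mathrm{Anchor}(\bot,E_A),E_X)\tag{1}$$
defines $G$. It is therefore enough to represent periodic sets of integers.

We do this in three steps. The **first step** describes one period of the set by a formula of fixed shape. The **second step** compiles the formula into an expression that represents the set at a large scale. The **third step** reduces the scale to 1.

**Definition 4.** A *formula* is built from linear inequalities with integer coefficients, using Boolean connectives and the quantifiers $\exists^{\ge t}y$ ("for at least $t$ values of $y$"), where $t\ge1$. It has *width* $w$ if its variables range over $[0,2^w)$ and its coefficients, constants and thresholds are at most $2^w$ in absolute value. Its *shape* is what remains when these numbers are erased.

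We use equalities, $\exists$, and $\exists^{=t}$ as abbreviations.

### 4.2 Encoding a Set as a Fraction

Given integers $c_1,\dots,c_L\ge2$, define
$$y_0=0,\quad y_1=1,\quad y_{s+1}=c_sy_s-y_{s-1},$$
$$z_{L+1}=0,\quad z_L=1,\quad z_{s-1}=c_sz_s-z_{s+1},$$
and put $m=z_0$ and $a=z_1$. Then $m/a$ is the continued fraction $c_1-1/(c_2-1/(\cdots))$.

Call $y\in[1,m)$ a *record* if $ay\bmod m<ay'\bmod m$ for all $y'\in[1,y)$. The first part of the next proposition is classical (see Fulton, 1993, Section 2.6).

**Proposition 1.**

1. We have $m=y_{L+1}$, and the records are exactly $y_1<\dots<y_L$.
2. Cut $c_1,\dots,c_L$ into blocks, where block $j$ has length $g_j$, first entry $e_j$, and all other entries equal to 2. Then $m\le\prod_je_jg_j$. Moreover, $m$ and $a$ can be computed in time polynomial in the binary length of the list of pairs $(e_j,g_j)$.

Let $S\subseteq[0,P)$ have maximal intervals $[u_j,v_j)$. Put $L=P+2$. For $-1\le x\le P$, let $c_{x+2}$ be 3 if $x$ is some $u_j$, 4 if $x$ is some $v_j$, and 2 otherwise. We call the resulting fraction $m/a$ the *code* of $S$.

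**Proposition 2.** There is a shape with the following property. If $S\subseteq[0,P)$ has code $m/a$ and $w\ge\log 4m$, then from $P,m,a,w$ one can write down a formula $\varphi(x)$ of this shape and width $w$ that holds, among $x\in[0,P)$, exactly for $x\in S$.

**Example 1.** For business days, take $P=7$ and $S=[0,5)$. The sequence is $2,3,2,2,2,2,4,2,2$, and the code is $128/83$. The records of $83y\bmod128$ are
$$1,\ 2,\ 5,\ 8,\ 11,\ 14,\ 17,\ 54,\ 91.$$
The identity $1+5=3\cdot2$, at the second record, says that the set begins at instant 0. The identity $14+54=4\cdot17$, at the seventh record, says that it stops at instant 5.

### 4.3 Compiling Formulas

We read the label of a granule as a tuple of digits, one for each variable. A linear function of the digits is a sum of floor functions of the label. A few altering-tick operations can therefore displace the start of each granule by the value of that function, and a selection tests the sign of the displacement. A quantifier counts the selected granules inside a granule of the next coarser scale.

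**Proposition 3.** For every shape there are a template and a constant $c$ with the following property. Let $\varphi(x)$ have this shape and width $w$, let $2\le Q\le2^w$, and let $K\ge2^{cw}$ be a power of two. Then an instance of the template represents $\{i:\varphi(i\bmod Q)\}$ at scale $K$. Its parameters have absolute value $O(K)$ and can be computed in time polynomial in $\log K$.

### 4.4 Returning to the Bottom Granularity

Selections do not move granules. To change the scale, we store each selected label as the position of a boundary in a tiling, and then shorten all granules of that tiling by the same amount.

**Proposition 4.** If $E$ represents $\Sigma$ at scale $K$, then $\Sigma$ is represented at scale 1 by a fixed arrangement of twelve copies of $E$ and a constant number of further operations. The new parameters depend only on $K$ and have absolute value $O(K)$.

**Example 2.** Let $K=10$. Split the interval $[60j,60j+60)$ into granules of lengths 31 and 29 if $6j+4\in\Sigma$, and of lengths 30 and 30 otherwise. This tiling is a union of selections from two simple tilings. Shortening every granule by 27 leaves lengths 4 and 2, or 3 and 3. Hence a granule starts at instant $6j+4$ exactly when $6j+4\in\Sigma$.

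### 4.5 The Universal Expression

**Theorem 1.** Let $1\le R\le P$, $P\ge2$, $h=R\log(2P/R)$ and $k\ge1$. All implied constants below are absolute.

1. There is a template $\mathcal U_k$ with $O(k)$ operations, depending only on $k$, with the following property. Every granularity with period length $P$ and at most $R$ runs per period is defined by an instance of $\mathcal U_k$ whose parameters have $O(h/k+\log2P)$ bits. The instance can be computed in time polynomial in $k$ and in the size of the periodical representation.
2. Let $b\ge\log2P$. If every tiling with period length $P$ and at most $R$ granules per period is defined by a calendar with at most $k$ operations and parameters of at most $b$ bits, then $kb=\Omega(h)$.

Thus the single template $\mathcal U_1$ defines all periodic granularities, with the worst-case optimal length $O(h)$. When $b$ is at least a suitable constant times $\log2P$, the worst-case number of operations is $\Theta(1+h/b)$, with or without names.

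## 5. Minimal Expressions

Theorem 1 concerns the worst case. We now turn to the shortest expression for a given granularity.

### 5.1 The Length of a Shortest Expression

A *$d$-level description* of a set $\Sigma\subseteq\mathbb Z$ consists of a period $P\ge2$, a Boolean circuit $C$ and thresholds $t_1,\dots,t_d$ such that
$$x\in\Sigma\iff\exists^{\ge t_1}v_1\cdots\exists^{\ge t_d}v_d\ \ C(x\bmod P,v_1,\dots,v_d)=1.$$
Here $v_j$ ranges over the strings of $n_j\ge1$ bits, and $1\le t_j\le2^{n_j}$. The *size* of the description is the number of inputs and gates of $C$.

**Proposition 5.** For every $d\ge0$ there is a template with $O(d+1)$ operations with the following property. From a $d$-level description of $\Sigma$ of size $n$, one can compute in time $n^{O(1)}$ an instance that represents $\Sigma$ at scale 1. The polynomial does not depend on $d$.

**Proposition 6.** Every nonempty granularity denoted by a valid calendar of length $n$ is periodic, with a period length of $n^{O(1)}$ bits. In polynomial space one can test the validity of a calendar, compute such a period length, and decide membership in $A_G$ and $X_G$.

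The following measure adapts space-bounded Kolmogorov complexity (Allender et al., 2006) to granularities. It makes no reference to the algebra.

**Definition 5.** Fix a universal Turing machine. For a periodic granularity $G$, let $\sigma(G)$ be the least $s\ge2$ for which there are a common period $P\le2^s$ of $A_G$ and $X_G$, and a program of at most $s$ bits that decides both sets on $[0,P)$ in space $s$.

**Theorem 2.** There is a constant $c$ such that every periodic granularity $G$ satisfies
$$\ell(G)=O(\sigma(G)^c)\qquad\text{and}\qquad\sigma(G)=O(\ell^*(G)^c).$$

So $\ell$, $\ell^*$ and $\sigma$ are polynomially related. In particular, names can be eliminated with a polynomial increase in length, although substituting their definitions may cause an exponential one.

### 5.2 Finding a Shortest Expression

**Theorem 3.**

1. A shortest expression and a shortest calendar defining $G$ can be computed from the periodical representation in polynomial space.
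2. Let $\varepsilon>0$, and let $\tilde\ell$ be any integer-valued function of the representation with $\ell^*(G)\le\tilde\ell\le P^{1-\varepsilon}\ell(G)$. Then $\mathrm{PSPACE}\subseteq\mathrm{BPP}^{\tilde\ell}$. This holds even if $\tilde\ell$ is queried only on tilings given as strings of $P$ bits.

In particular, deciding whether $\ell(G)$ is at most a given number is PSPACE-complete under randomized Turing reductions. The exponent in Part 2 is tight, since Theorem 1 produces an expression of length $O(P)$ in polynomial time.

### 5.3 Layered Calendars

Proposition 4 applies the altering-tick operation to a union. The definitions of Bettini et al. (2007) permit this, but an implementation may prefer to build its tilings first and select from them afterwards. The following fragment is in the spirit of the syntactic restrictions of Ning et al. (2002).

**Definition 6.** Write a calendar with one operation per line, identifying identical subexpressions. A line is *built on* a line $F$ if it is $F$, or if it is a Group, Shift or Alter operation whose first operand is built on $F$. The calendar is *layered* if the operands of these three operations are always built on $\bot$, and in each $\mathrm{Alter}(G_2,G_1)$ the line $G_1$ is built on $G_2$.

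The *$K$-dilation* of $G$ replaces each instant $x$ by $[Kx,Kx+K)$. It describes $G$ over a bottom granularity that is $K$ times finer.

**Theorem 4.**

1. Part 1 of Theorem 1 holds with layered templates if $G$ is replaced by its $K$-dilation, for a suitable $K$ of $O(h/k+\log2P)$ bits.
2. For every $\varepsilon>0$, approximating the length of a shortest layered expression within a factor $R^{1-\varepsilon}$, given the periodical representation, is PSPACE-hard under randomized Turing reductions.
3. For every $P\ge2$ there is a tiling with period length $P$ such that every layered calendar defining it has $\Omega(P^{1/4})$ operations, whatever the size of its parameters.

## 6. Applications

### 6.1 Translating Other Formalisms

The algebra can serve as a target for other specification languages without unfolding their periods.

**Corollary 1.** Consider a formalism that describes periodic granularities by strings, from which a period length can be computed in polynomial time. If membership in $A_G$ and $X_G$ can be decided in polynomial space, then descriptions can be translated into expressions in polynomial time. If membership can be decided in polynomial time, the expressions can all be instances of one fixed template.

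The second case applies, for example, when one period is given as a word with nested repetitions or by a straight-line grammar.

### 6.2 Reasoning on Expressions with Few Operations

Calendars used in practice have few operations and large parameters. One might therefore hope to reason on expressions in polynomial time for each fixed number of operations. This is impossible unless the counting hierarchy of Wagner (1986), which contains the polynomial hierarchy, equals P.

**Corollary 2.** For each $d$ there is a template with $O(d+1)$ operations such that deciding whether a valid instance defines $\bot$ is hard for level $d$ of the counting hierarchy. The same holds for distinguishing minimal period length 1 from minimal period length 2.

## 7. Related Work

Early symbolic languages for granularities include the collections of Leban, McDonald and Forster (1986) and the slices of Niezette and Stevenne (1992). Bettini and De Sibi (2000) compared their expressive power. The conversion of Bettini et al. (2000) into Calendar Algebra was likewise designed to establish expressiveness. Theorems 1 and 2 address the quantitative question of how much can be expressed at a given size.

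Granularities have also been represented by strings (Wijsen, 2000) and by automata. Dal Lago, Montanari and Puppis (2007) study the optimization of automata with counters, which exploit repetitions in a period. For the related model of straight-line grammars, the smallest description of a word can be approximated within a logarithmic factor (Charikar et al., 2005). Theorem 3 shows that Calendar Algebra behaves very differently.

Continued fractions have a long association with leap years (Harris & Reingold, 2004). The work closest to our technique is that of Nguyen and Pak (2017a). They encode unions of arithmetic progressions in a continued fraction to prove that Presburger sentences of fixed size are hard. They later used the same device to define a family of formulas that reads the bits of a number (2017b). The first step of the proof of Proposition 5 is their construction in our notation, and the second step follows their later idea. Proposition 2 instead addresses the entries of the fraction by counting records, which gives the length required in Theorem 1. Propositions 3 and 4 bring these encodings into an algebra that has neither variables nor quantifiers.

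The passage from Theorem 2 to the hardness in Theorem 3 uses the method by which Allender et al. (2006) proved that strings of high space-bounded Kolmogorov complexity are hard to recognize. The proof of Part 3 of Theorem 4 counts cells in a parameter space, in the manner of Goldberg and Jerrum (1995).

## 8. Conclusion and Future Work

Every periodic granularity is, up to labels, an instance of one Calendar Algebra template. The worst-case cost of the conversion is governed by the product of the number of operations and the size of their parameters. For an individual granularity, the shortest expression matches the best space-bounded program up to a polynomial, and its length is hard even to approximate.

Two consequences matter for user interfaces. Counting operations alone does not measure how simple an expression is. Moreover, unless $\mathrm{PSPACE}=\mathrm{BPP}$, a polynomial-time tool that guarantees nearly shortest rules must restrict the language or the inputs. Finding a useful fragment with such a guarantee remains open. So does the exact worst-case number of operations of layered calendars over a fixed bottom granularity.

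## Appendix A. Proofs

### A.1 Elementary Constructions

The following facts are obtained by substitution in the definitions of Section 3. In (b) and (c), $T$ is a tiling whose granules have at least $\mu$ instants, and $\mu+k\ge2$.

(a) For $K\ge1$, $\mathrm{Group}_K(\mathrm{Shift}_{1-K-c}(\bot))$ is the tiling with start function $Ki+c$. In particular, $U_K$ takes two operations.

(b) For $m\ge2$, $\mathrm{Alter}^m_{m-1,k}(\bot,T)$ adds $k\lfloor i/m\rfloor$ to the start function of $T$.

(c) $\mathrm{Shift}_{-c}(\mathrm{Alter}^1_{1,k}(\bot,\mathrm{Shift}_c(T)))$ adds $k(i+c-1)$ to the start function of $T$.

(d) If $E$ and $E'$ represent $\Sigma$ and $\Sigma'$ at scale $K$, then $E\cup E'$, $E\cap E'$ and $U_K\setminus E$ represent $\Sigma\cup\Sigma'$, $\Sigma\cap\Sigma'$ and $\mathbb Z\setminus\Sigma$ at scale $K$.

(e) If $E$ represents $\Sigma$ at scale $K$ and $t\ge1$, then $\mathrm{Up}(U_{KB},\mathrm{Down}^1_t(E,U_{KB}))$ represents at scale $KB$ the set
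$$\{j:|\Sigma\cap[jB,jB+B)|\ge t\}.$$

We abbreviate $\mathrm{Down}_1^1(\bot,T)$ by $\mathrm{First}(T)$. It represents $A_T$ at scale 1.

### A.2 Proof of Proposition 1

**Part 1.** Since all $c_s\ge2$, the sequence $y_s$ is strictly increasing and $z_s$ is strictly decreasing. The vectors $W_s=(y_s,z_s)$ satisfy $W_{s-1}+W_{s+1}=c_sW_s$.

Hence the determinant $y_{s+1}z_s-y_sz_{s+1}$ does not depend on $s$. Comparing $s=0$ with $s=L$ gives $m=y_{L+1}$.

The same relation shows that any two consecutive vectors generate the lattice generated by $W_0=(0,m)$ and $W_1=(1,a)$. This lattice is $\{(y,z):z\equiv ay\pmod m\}$. In particular, $z_s=ay_s\bmod m$ for $1\le s\le L$.

Let $1\le s\le L$ and $y_s<y<y_{s+1}$, and put $z=ay\bmod m$. Write $(y,z)=pW_s+qW_{s+1}$ with integers $p,q$.

If $p<0$, then $z\ge0$ gives $qz_{s+1}\ge|p|z_s$. This forces $z_{s+1}>0$ and $q>|p|$, and hence $y>y_{s+1}$, a contradiction. So $p\ge0$, and $y<y_{s+1}$ implies $q\le0$. Now
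$$py_s=y+|q|y_{s+1}>(1+|q|)y_s,$$
so $p\ge|q|+2$ and $z=pz_s-|q|z_{s+1}>z_s$.

Thus no such $y$ is a record. Each $y_s$ is a record, since every smaller positive argument has a residue of at least $z_{s-1}$.

**Part 2.** Suppose that a block starts at index $s$, with first entry $e$ and length $g$. Then $y_{s+1}-y_s\le(e-1)y_s$, and entries equal to 2 preserve this difference. Hence $y_{s+g}\le(1+g(e-1))y_s\le eg\,y_s$. Multiplying over the blocks gives the bound.

Along a stretch of entries equal to 2, the sequence $z_s$ is an arithmetic progression. Each block can therefore be crossed with a constant number of arithmetic operations on numbers of $O(\log m)$ bits. $\square$

### A.3 Proof of Proposition 2

Define
$$\mathrm{Res}(y,z):\quad z<m\ \wedge\ \exists q\,(ay=qm+z),$$
$$\mathrm{Rec}(y):\quad 1\le y<m\ \wedge\ \neg\exists y',z,z'\,\big(1\le y'<y\wedge\mathrm{Res}(y,z)\wedge\mathrm{Res}(y',z')\wedge z'\le z\big).$$
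All the witnesses needed are smaller than $m$. So $\mathrm{Rec}$ defines the records, for any sequence $c_1,\dots,c_L$, as soon as $2^w\ge4m$. Next, define
$$\mathrm{Nth}(s,y):\quad1\le s\le L\ \wedge\ \mathrm{Rec}(y)\ \wedge\ \exists^{=L}u\,\big[(u\le y\wedge\mathrm{Rec}(u))\vee(m\le u<m+L-s)\big].$$
We have $L<m$. If $y=y_r$, the two disjuncts have $r$ and $L-s$ solutions, and none in common. Hence $\mathrm{Nth}(s,y)$ holds exactly when $1\le s\le L$ and $y=y_s$. For $e\in\{3,4\}$, define
$$\mathrm{Ent}_e(x):\quad\exists y,y',y''\,\big(\mathrm{Nth}(x+1,y)\wedge\mathrm{Nth}(x+2,y')\wedge\mathrm{Nth}(x+3,y'')\wedge y+y''=ey'\big).$$
For $x\in[0,P)$ this says that $c_{x+2}=e$. Finally, $x\in S$ exactly when some maximal interval begins at or before $x$ and has not ended by $x$. This is expressed by
$$\varphi(x):\quad\exists x'\,\big(x'\le x\wedge\mathrm{Ent}_3(x')\wedge\neg\exists x''\,(x'<x''\le x\wedge\mathrm{Ent}_4(x''))\big).$$
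The shape is fixed, and all numbers in the formula are at most $4m$ in absolute value. $\square$

### A.4 Proof of Proposition 3

Let $B=2^w$, and let $d$ be the quantifier depth. Choose $c$, depending only on $d$, so that $2^{cw}\ge4(d+3)B^{d+2}$. For $0\le r\le d$ put $K_r=K/B^r$. This is an even integer of at least $4(d+3)B^2$.

Consider a subformula $\psi$ in the scope of $r$ quantifiers. Its variables are $x_0=x$ and the quantified variables $x_1,\dots,x_r$, outermost first. To an integer $i$ we associate the values
$$x_0(i)=\lfloor i/B^r\rfloor\bmod Q,\qquad x_j(i)=\lfloor i/B^{r-j}\rfloor\bmod B\quad(1\le j\le r).$$
By induction on $\psi$, we represent at scale $K_r$ the set of $i$ whose values satisfy $\psi$. The case $\psi=\varphi$ is the proposition.

Boolean connectives are handled by (d). For $0\le y<B$, the values associated with $iB+y$ at depth $r+1$ are those associated with $i$ at depth $r$, followed by $y$. So quantifiers are handled by (e).

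It remains to treat an inequality. Substituting the values turns it into $f(i)\ge0$, where $|f(i)|\le(r+2)B^2<K_r/2$ for all $i$. Using the identity
$$\lfloor i/p\rfloor\bmod q=\lfloor i/p\rfloor-q\lfloor i/(pq)\rfloor,$$
we can write
$$f(i)=\gamma+k_0i+\sum_{j=1}^{r+1}k_j\lfloor i/m_j\rfloor.$$
Here $m_j=B^j$ for $j\le r$, $m_{r+1}=B^rQ$, $|\gamma|\le B$ and $|k_j|\le2B^2$.

Start from the tiling with start function $(K_r+k_0)i+K_r/2+\gamma$, given by (a), and apply (b) once for each $j\ge1$. These applications are valid because $K_r-\sum_{j=0}^{r+1}|k_j|\ge2$. The result is a tiling $T$ with start function $K_ri+K_r/2+f(i)$.

The first instant of $T(i)$ lies in $U_{K_r}(i)$. It lies in the upper half of that granule exactly when $f(i)\ge0$. Hence
$$\mathrm{Up}\Big(U_{K_r},\ \mathrm{First}(T)\cap\mathrm{Down}_{K_r/2+1}^{K_r/2}(\bot,U_{K_r})\Big)$$
represents $\{i:f(i)\ge0\}$ at scale $K_r$.

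The arrangement of operations depends only on the shape. The parameters have been given explicitly and are $O(K)$. $\square$

### A.5 Proof of Proposition 4

Fix $r\in\{0,\dots,5\}$ and put $\Sigma_r=\{j:6j+r\in\Sigma\}$. The expression
$$E_r=\mathrm{Up}\big(U_{6K},\ E\cap\mathrm{Down}_{r+1}^1(U_K,U_{6K})\big)$$
represents $\Sigma_r$ at scale $6K$.

By (a) and (b), there is a tiling $V$ with start function
$$(3K+1)i-2\lfloor i/2\rfloor=3Ki+(i\bmod2).$$
In both $V$ and $U_{3K}$, the granules with labels $2j$ and $2j+1$ partition $U_{6K}(j)$.

Let $T$ be the tiling that agrees on these two labels with $V$ if $j\in\Sigma_r$, and with $U_{3K}$ otherwise. Then
$$T=\mathrm{Down}_1^2(V,E_r)\ \cup\ \mathrm{Down}_1^2(U_{3K},\,U_{6K}\setminus E_r).$$
The union is valid, since both operands are label-aligned subgranularities of $T$. The start function of $T$ is $3Ki+\eta_i$, where $\eta_i=1$ if $i=2j+1$ with $j\in\Sigma_r$, and $\eta_i=0$ otherwise. Its granules have at least $3K-1$ instants.

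Apply (c) with $k=1$ and $c=r-3$. This adds $i+r-4$ to the start function, and the granules now have at least $3K$ instants. We may therefore apply (c) again, with $k=2-3K$ and $c=1$. The resulting tiling $T'$ has start function $3i+\eta_i+r-4$.

Its granules start at the instants $6j+r-4$ and $6j+r-1+\eta_{2j+1}$. Consequently
$$\mathrm{First}(T')\cap\mathrm{Down}_{r+1}^1(\bot,U_6)$$
represents $\Sigma\cap(6\mathbb Z+r)$ at scale 1. It contains two copies of $E$. The union over the six values of $r$ is the required expression. $\square$

### A.6 Proof of Theorem 1

**Part 1.** Let $\Sigma$ be $A_G$ or $X_G$. The set $\Sigma\cap[0,P)$ has $n\le R+1\le2R$ maximal intervals $[u_j,v_j)$, listed in increasing order. Put $v_0=-1$, and give interval $j$ the weight
$$\omega_j=\log\big(4(u_j-v_{j-1})\big)+\log\big(4(v_j-u_j)\big).$$
Each weight is $O(\log2P)$. The $2n$ lengths involved add up to at most $P+1$. By concavity of the logarithm,
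$$\sum_j\omega_j\le2n\log(8P/n)\le4R\log(4P/R)\le8h.$$
The second inequality holds because $t\log(8P/t)$ is increasing for $t\le2P$.

Round the weights up to integers, which at most doubles them. Cut the list greedily into $k$ consecutive sublists, some possibly empty, each of weight $O(h/k+\log2P)$.

Let $S$ be the union of the intervals in one sublist. In the sequence defining its code, start a new block at each entry 3 or 4. Apart from the first and the last, the blocks correspond to the intervals of the sublist and the gaps between them. The first and the last have length at most $P+2$. By Proposition 1, the code $m/a$ can be computed in polynomial time and satisfies
$$\log m=O(h/k+\log2P).$$

Choose one width $w=O(h/k+\log2P)$ with $2^w\ge4m$ for all sublists of both sets. Since $m>P$, we also have $2^w\ge P$. Apply Proposition 2, then Proposition 3 with $Q=P$ and $\log K=O(w)$, and then Proposition 4. We obtain an instance of a fixed template that represents $S+P\mathbb Z$ at scale 1, with parameters of $O(w)$ bits.

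The union of the $k$ instances represents $\Sigma$. Expression (1) completes $\mathcal U_k$.

**Part 2.** Since $h\le2P$ and $kb\ge1$, we may assume $k<P$ and $P\ge3$. An operation is specified by its type, at most three parameters, and at most two references to earlier lines. This takes $O(b)$ bits, so the calendars in question define at most $2^{O(kb)}$ different families of granules.

Each nonempty subset of $[0,P)$ with at most $R$ elements, repeated with period $P$, is the set of first instants of a different tiling. If $R\le P/2$, there are at least $(P/R)^R\ge2^{h/2}$ such subsets. Otherwise there are at least $2^{P-1}-1=2^{\Omega(h)}$. Hence $kb=\Omega(h)$. $\square$

### A.7 Proof of Proposition 5

**Step 1: unions of progressions** (Nguyen & Pak, 2017a). Suppose that finitely many finite arithmetic progressions of positive integers are given in binary. We define their union by a formula of fixed shape and polynomial width.

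Let $p_2,\dots,p_L$ be their terms, listed one progression after another, and put $p_0=0$ and $p_1=1$. Call $s$ *special* if $s=1$ or if $p_s$ is the first or last term of its progression. Let $M$ be one more than the product of the $p_s$ over special $s$. Then $M$ exceeds every term and is coprime to every special term.

For special $s<L$, choose $c_s\in[2,M+1]$ with
$$c_sp_s\equiv p_{s-1}+p_{s+1}\pmod M.$$
For all other $s$ put $c_s=2$. The congruence then holds for every $1\le s<L$, so by induction $y_s\equiv p_s\pmod M$ for $s\le L$. By Proposition 1, a number $p$ belongs to the union exactly when
$$p<M\ \wedge\ \exists y,q\,\big(\mathrm{Rec}(y)\wedge y\ge2\wedge y=qM+p\big).$$
Start a block at each special index. There are polynomially many blocks, and their lengths and first entries have polynomially many bits. So $m$ and $a$ have polynomial length and can be computed in polynomial time.

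**Step 2: circuits.** We may assume that $C$ consists of NAND gates. Number its wires $0,\dots,n-1$, with the $n_0$ inputs first and the output last. Encode a triple $(j,p,q)\in[0,2^n)^3$ as $1+j+2^np+2^{2n}q$. By Step 1, together with range conditions on the three components, the following relations have formulas of fixed shape and width $n^{O(1)}$.

- $\mathrm{Gate}(j,j',j'')$: wire $j$ is the NAND of wires $j'$ and $j''$. This is a union of progressions with one term each.
- $\mathrm{Ones}(j,p,q)$: $j<n$, $p=2^{j+1}t+2^j$ and $q=p+2^j-1$ for some $0\le t<2^{n-j-1}$. This takes one progression for each $j$.

For $u<2^n$, bit $j$ of $u$ is 1 exactly when
$$\mathrm{Bit}(u,j):\quad\exists p,q\,\big(\mathrm{Ones}(j,p,q)\wedge p\le u\le q\big).$$
Let $\chi(z)$ state that there are $u<2^n$ and $u'$ such that $u=z+2^{n_0}u'$, $\mathrm{Bit}(u,n-1)$ holds, and
$$\neg\exists j,j',j''\,\Big(\mathrm{Gate}(j,j',j'')\wedge\big[\mathrm{Bit}(u,j)\leftrightarrow(\mathrm{Bit}(u,j')\wedge\mathrm{Bit}(u,j''))\big]\Big).$$
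The last condition says that the bits of $u$ violate no gate. So, for $z<2^{n_0}$, $\chi(z)$ holds exactly when $C$ accepts the bits of $z$. The shape of $\chi$ depends on neither $C$ nor $d$.

**Step 3: quantifiers.** Order the inputs so that $z$ is the concatenation of $x\bmod P,v_1,\dots,v_d$, with $v_d$ least significant. Apply Proposition 3 to $\chi$, with $Q=P\,2^{n_1+\dots+n_d}$. Then apply (e) with $B=2^{n_j}$ and $t=t_j$, for $j=d,\dots,1$.

The result has $O(d+1)$ operations and represents $\Sigma$. Its scale can be any power of two above a bound of the form $2^{n^{O(1)}}$. Take the least one and apply Proposition 4 once. $\square$

### A.8 Proof of Proposition 6

Write the calendar as $F_0=\bot,F_1,\dots,F_s$, with one operation per line. Then $s\le n$, and all parameters are at most $2^n$ in absolute value. Call a number *small* if its absolute value is at most $2^{n^{O(1)}}$. Suppose first that the calendar is valid.

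**Periods.** The *slope* of a periodic granularity is $\lambda=P/N$. Let $D_j$ be the product of the parameters $m$ of the Alter operations up to line $j$. We show by induction that the nonempty granularities among $F_0,\dots,F_j$ have a common period length $P_j$, and that their slopes are multiples of $1/D_j$.

Put $P=P_{j-1}$. Let $N_1,N_2$ be the label distances for $P$ of the operands $G_1,G_2$ of line $j$, and let $\lambda_1,\lambda_2$ be their slopes.

Two nonempty operands that are label-aligned subgranularities of one granularity have $N_1=N_2$. Indeed, for labels $i$ of $G_1$ and $i'$ of $G_2$, the relative position of $G_1(i+tN_1)$ and $G_2(i'+tN_2)$ is the same for all $t\in\mathbb Z$. So the sign of $i-i'+t(N_1-N_2)$ is constant.

It follows that every operation other than Group and Alter yields either the empty granularity, or one with period length $P$ and the slope of an operand. The operation $\mathrm{Group}_m$ multiplies the slope by $m$, and we take $P_j=mP$.

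For Alter, put $\lambda'=\lambda_1+k\lambda_2/m$, so that $\lambda'D_j$ is an integer. We have $\beta(i+N_1)=\beta(i)+N_2$, and $PD_j$ is a multiple of both $N_1$ and $m$. Hence
$$\beta'(i+PD_j)=\beta'(i)+N_2\lambda'D_j.$$
The result has slope $\lambda'>0$, and we take $P_j=P\lambda'D_j$.

Each line multiplies the largest slope by at most $1+2^n$. So $D_s$, the slopes, their inverses and $P_s$ are all small.

**Offsets.** Let $\Lambda$ be a small upper bound on the slopes, the absolute values of the parameters, and $P_s$. Let $e_j$ be the largest value of $|x-\lambda i|$ with $x\in F(i)$, over the lines $F$ up to $j$, where $\lambda$ is the slope of $F$. We have $e_0=0$.

Selections, set operations and Combine do not increase this quantity. Shift, Group and Anchor increase it by at most $\Lambda^2$. For Alter we have $|\lambda_2\beta(i)-\lambda_1i|\le2e_{j-1}$, and hence
$$|\lambda_2\beta'(i)-\lambda'i|\le2e_{j-1}+\Lambda^2.$$
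Applying this to $i$ and $i+1$ gives $e_j\le3e_{j-1}+2\Lambda^2$. Thus $e_s$ is small.

**Evaluation.** The definition of each operation reduces the question "$x\in F_j(i)$?" to the same question for its operands, through a constant number of nested searches and counts over labels and instants. By the bounds above, these need only range over numbers bounded by a small multiple of $|x|+|i|+1$.

The recursion has depth at most $n$, and its arguments grow by $n^{O(1)}$ bits per level. It therefore runs in polynomial space. Membership in $A_G$ and $X_G$, and emptiness, are decided by further searches of the same kind. The slopes and $P_s$ are then computed from the recurrences above.

**Validity.** We check the lines in order, so the operands of the current line are already known to be valid. Being full-integer labeled, and partitioning, can be tested on one period.

For nonempty operands, the preconditions of Anchor and of the set operations require equal slopes. Given equal slopes $\lambda$, the precondition of Anchor can be tested on one period. A set operation is allowed exactly when, for all labels $i$ of $G_1$ and $i'$ of $G_2$, the granule $G_1(i)$ precedes, equals or follows $G_2(i')$ according as $i<i'$, $i=i'$ or $i>i'$. It suffices to test $i$ in one period and $|i-i'|\le2e_{j-1}/\lambda$. $\square$

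### A.9 Proof of Theorem 2

A calendar together with the fixed evaluator of Proposition 6 is a program as in Definition 5. This gives $\sigma(G)=O(\ell^*(G)^c)$.

For the other bound, we use the construction of Stockmeyer and Meyer (1973). For a program of at most $s$ bits running in space $s$, it yields in polynomial time a prenex quantified Boolean formula of size $s^{O(1)}$. The free variables of this formula are the input bits, and it holds exactly on the accepted inputs.

Over one bit, $\exists$ is $\exists^{\ge1}$ and $\forall$ is $\exists^{\ge2}$. With $s=\sigma(G)$, we thus obtain descriptions of $A_G$ and $X_G$ whose size and number of levels are $s^{O(1)}$. Proposition 5 and (1) give an expression of length $s^{O(1)}$. $\square$

### A.10 Proof of Theorem 3

**Part 1.** By Theorem 1, $\ell(G)$ is polynomial in the size of the representation. Enumerate the candidates in order of length. For each one, use Proposition 6 to test validity and to obtain a period length $P'$. Then compare its covered instants and first instants with $X_G$ and $A_G$ on $[0,PP')$. All of this takes polynomial space.

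**Part 2.** We use the generator of Impagliazzo and Wigderson (2001), applied to the PSPACE-complete problem of Trevisan and Vadhan (2007), in the oracle form employed by Allender et al. (2006).

> **Fact.** For every $\delta>0$ there are maps $g_n$ from seeds of $O(n^\delta)$ bits to $\{0,1\}^n$ with two properties. First, any bit of $g_n(u)$ can be computed from $n$, $u$ and its position in space $O(n^\delta)$. Second, if a set $Z$ of strings contains, for all large $n$, at least half of $\{0,1\}^n$ and no value of $g_n$, then $\mathrm{PSPACE}\subseteq\mathrm{BPP}^Z$.

We may assume $\varepsilon<1$. For $v\in\{0,1\}^n$, let $G_v$ be a tiling with period length $n+1$ whose granules start, within $[0,n]$, at 0 and at those $j$ with $v_j=1$. Define
$$Z=\{v:\tilde\ell(G_v)\ge|v|-1\}.$$

For fixed $n$, different strings give different families of granules. There are fewer than $2^{n-1}$ calendars of length less than $n-1$. Since $\tilde\ell\ge\ell^*$, the set $Z$ contains at least half of $\{0,1\}^n$.

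Take $\delta=\varepsilon/(2c)$, with $c$ from Theorem 2. If $v=g_n(u)$, a program containing $n$ and $u$ shows that $\sigma(G_v)=O(n^\delta)$. Hence $\ell(G_v)=O(n^{\varepsilon/2})$ and $\tilde\ell(G_v)=O(n^{1-\varepsilon/2})$. For large $n$ this gives $v\notin Z$.

By the Fact, $\mathrm{PSPACE}\subseteq\mathrm{BPP}^Z$. Each query to $Z$ is answered by one query to $\tilde\ell$. $\square$

### A.11 Proof of Theorem 4

**Part 1.** The expressions of Proposition 3 are layered. In the proof of Theorem 1, omit Proposition 4 and use the same scale $K$ for all sublists. Replace (1) by $\mathrm{Combine}(\mathrm{Anchor}(U_K,E_A),E_X)$. The result is layered and defines the $K$-dilation of $G$.

**Part 2.** We may assume that $\varepsilon<1$ is rational. Repeat the proof of Theorem 3 with the $K$-dilation of $G_v$, where $\log K=\lceil n^{\varepsilon/4}\rceil$. Its representation has polynomial size and $R\le n+1$. The counting argument is unchanged.

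If $v$ is a value of $g_n$, follow the proofs of Theorem 2 and Proposition 5, omitting Proposition 4 and finishing as in Part 1. This gives a layered expression with $n^{O(\delta)}$ operations, at any scale that is a power of two above $2^{n^{O(\delta)}}$. For sufficiently small $\delta$ and large $n$, the scale $K$ is allowed and the length is $O(n^{\varepsilon/2})$. The estimate is then $O(n^{1-\varepsilon/2})$, as before.

**Part 3.** Let $W=[0,P)$. Call a granule *inner* if it is contained in $W$. The *trace* of a granularity lists the nonempty intersections of its granules with $W$, and marks those that come from inner granules. Only the first and the last can be unmarked. Tilings with period length $P$ have at least $2^{P-1}$ different traces. We count the traces obtainable from layered calendars $F_0=\bot,F_1,\dots,F_s$.

*Lines built on $\bot$.* A *program* will mean a sequence of floor divisions by positive integer constants. Each dividend, and the output, is an integer affine combination of the input and earlier quotients.

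If $F_q$ is built on $F_p$, then $F_q(i)$ begins with the granule $F_p(\beta_{pq}(i))$, where $\beta_{pq}$ has a program with at most $q-p$ divisions. This follows by induction on $q$. Group and Shift only apply an affine map to the input. For $F_q=\mathrm{Alter}^m_{l,k}(F_u,F_v)$ with $q>p$, we have $p\le u\le v<q$ and
$$\beta_{pq}(i)=\beta_{pu}\big(\beta_{uv}(i)+k\lfloor(i-l-1)/m\rfloor+k\big).$$
This takes at most $(u-p)+(v-u)+1\le q-p$ divisions. In particular, a line built on $\bot$ is a tiling whose start function has a program with at most $s$ divisions.

Let $i_0$ be the label of the granule containing 0. Run the program on the inputs $i_0+1,\dots,i_0+P$ simultaneously, so that each value is a vector in $\mathbb Z^P$. We claim that after $t$ divisions, all values are integer combinations of the columns of a nonnegative integer matrix $M_t$, with $t+2$ columns and row sums at most $2^t(P+1)$.

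The columns of $M_0$ are $(1,\dots,1)$ and $(1,2,\dots,P)$. For a division, write
$$\lfloor M_tz/m\rfloor=M_t\lfloor z/m\rfloor+\lfloor M_t\xi\rfloor,\qquad\xi=z/m-\lfloor z/m\rfloor\in[0,1)^{t+2},$$
with floors taken coordinatewise. Appending the column $\lfloor M_t\xi\rfloor$ at most doubles the row sums. This proves the claim.

Given $M_t$, the new column is determined by the position of $\xi$ relative to at most $2^tP(P+1)$ hyperplanes in $\mathbb R^{t+2}$. An arrangement of $H$ hyperplanes in $\mathbb R^d$ has at most $(2H+1)^d$ faces. Hence there are $2^{O(s^3+s^2\log2P)}$ possible final matrices.

Apart from its two marks, the trace is determined by the coordinates of the output vector that are smaller than $P$. They are positive and form an initial segment. Given the matrix and the length of this segment, they are determined by at most $s+2$ of them, corresponding to a basis of its rows. So a line built on $\bot$ has $2^{O(s^3+s^2\log2P)}$ possible traces.

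*Other lines.* Given the operation and the traces of its operands, we show that there are $P^{O(1)}$ possible traces. The traces determine every containment and intersection between two operand granules of which at least one is inner. There are $O(1)$ choices for what happens to the non-inner granules that meet $W$, for whether an operand is empty, and for the marks of the result. This settles Select-up and Combine.

For Anchor and the set operations, two operand granules meeting $W$ have the same label exactly when they have the same intersection with $W$. So these operations also have $O(1)$ outcomes.

For Select-down and Select-by-intersect, the list attached to an inner granule of $G_2$ is known from the traces and has length at most $P$. The parameters $k,l$ act on all such lists in only $O(P^2)$ different ways. Each of the at most two non-inner granules of $G_2$ that meet $W$ selects a consecutive range of the inner granules on its list. This gives $O(P^2)$ further choices for each.

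*Conclusion.* There are $2^{O(s\log2s)}$ ways to choose the operations and their operands. Multiplying the bounds for the $s$ lines gives $2^{O(s^4+s^3\log2P)}$ possible final traces. For this to reach $2^{P-1}$, we need $s=\Omega(P^{1/4})$. $\square$

### A.12 Proofs of Corollaries 1 and 2

For Corollary 1, fix the description as part of the input of the membership algorithm. If the algorithm runs in polynomial space, the construction in Section A.9 yields descriptions of $A_G$ and $X_G$ in polynomial time. If it runs in polynomial time, the standard simulation by circuits yields 0-level descriptions. In both cases, apply Proposition 5 and (1).

For Corollary 2, membership in a language at level $d$ of the counting hierarchy reduces to the truth of a sentence
$$\exists^{\ge t_1}v_1\cdots\exists^{\ge t_d}v_d\ \ C(v_1,\dots,v_d)=1,\qquad1\le t_j\le2^{n_j}.$$
Take $P=2$, and use the circuit that accepts when $x$ is even or $C$ accepts. The set described is $\mathbb Z$ if the sentence is true, and $2\mathbb Z$ otherwise.

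Let $E$ be the instance given by Proposition 5. Then $\mathrm{Anchor}(\bot,E)$ is $\bot$ in the first case, and has minimal period length 2 in the second. $\square$
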